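# Uniform Convexity and the Cost of Exact Nearest Neighbor Search for Noisy Queries Off the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact nearest neighbor search that uses only metric evaluations and the triangle inequality. The database consists of $n$ points of bounded intrinsic dimension $d$ in a normed space. The query is an arbitrary point, possibly far from the data, plus uniform noise in a subspace containing the data's directions. We show that the expected cost is governed by the modulus of convexity of the norm.

For databases of subexponential spread, $o(n)$ evaluations suffice if and only if the space is uniformly convex. If the modulus has power type $p$, a form of the vp-tree searches evenly distributed databases with $O(n^{1-1/p})$ evaluations. Every normed space contains planar instances showing that no algorithm of this kind improves on the exponent so obtained.

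For arbitrarily distributed databases of polynomial spread we obtain the exponent $1-\Omega(1/(p\log pd))$. The dependence of this exponent on $d$ disappears if the norm is also smooth of power type. For $\ell_p$, $1<p<\infty$, with noise uniform in a cube, we obtain the exact exponent $1-1/\max(p,2)$. For fixed $d$, the dimension of the noise and its inverse relative amplitude enter these power bounds only polynomially.

**Keywords** — Nearest Neighbor, Metric Space, Vantage Point Tree, Uniform Convexity, Smoothed Analysis, Intrinsic Dimension.

## 1 Introduction.

Yianilos [1] introduced the vp-tree, found independently by Uhlmann [2], with two aims. Search should work for non-Euclidean metrics, and its cost should reflect the intrinsic dimension of the data.

One of his experiments falls outside his theory. He placed 2,000 points on a plane in $\mathbb R^{10}$. Queries from the plane visited 15 nodes, while queries from the surrounding space visited 279. He also proposed data points with added noise as a realistic query model. How much can the triangle inequality prune for such queries, and which property of the metric decides this?

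Later guarantees for exact search tie the query to the data. Clarkson [3] assumes that they are exchangeable. Karger and Ruhl [4] and the cover tree [5] need bounded growth of balls about the query, which fails when the query is far away. The trees analyzed in [6, 7] are Euclidean, and their guarantees also rest on assumptions about the data and query.

For arbitrary queries, structures for doubling metrics [8, 9, 10] return a $(1+\varepsilon)$-approximate neighbor at a cost that includes $\varepsilon^{-O(d)}$. They give no sublinear bound for exact search. Indeed, a circular arc queried from its center forces a full scan. Spectral methods [11, 12] handle noise around a linear subspace of Euclidean space, given a gap between the nearest neighbor and the rest. We know of no published sublinear bound for exact search of low-dimensional data in general norms, with queries off the data.

In the spirit of smoothed analysis [13], we let an adversary choose the database and the query, and then add noise to the query alone. Our bounds on expected metric evaluations follow. The intrinsic dimension and the noise parameters are fixed, and $\Delta$ is the spread of the database.

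| Norm | Database | Cost |
|---|---|---|
| uniformly convex | any with $\log\Delta=o(n)$ | $o(n)$ |
| not uniformly convex | equally spaced on some line | $\Omega(n)$ |
| convexity type $p$ | even | $O(n^{1-1/p})$ |
| convexity type $p$ | any | $O(n^{1-c/(p\log pd)}\log 2\Delta)$ |
| $\ell_p$, $1<p<\infty$, cubical noise | any | $O(n^{1-1/\max(p,2)+\varepsilon}\log 2\Delta)$ |

Theorem 2 gives lower bounds matching the exponents in the third and fifth rows. One linear-space structure attains all the upper bounds, without knowing the norm, the dimension or the noise.

The main idea is to consider the set of queries for which a point $y$ is nearly nearest, and to translate it by a multiple of $y$. Convexity makes these translates disjoint, so their volumes must be small. The map involved is Minty's [14], and disjointness is a form of the non-crossing principle of optimal transport [15, Ch. 8]. Carlier, Pegon and Tamanini [16] use Minty's map quantitatively for nearly optimal transport plans. For irregular data we apply it at many scales and add entropies, a device familiar from [17].

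The lower bound combines an adversary argument, as in [18], with the cluster effect of branch-and-bound optimization [19]. Random radii [20] and best-first search [21] are standard.

Section 2 develops the theory, §3 gives the algorithms, and §4 treats particular metrics.

## 2 Theoretical Insight and Basic Results.

**2.1 Notation.** Let $E$ be a real normed space of dimension at least two, possibly infinite. The database $X\subset E$ has $n\ge2$ points. Its spread $\Delta$ is the ratio of its largest to its smallest distance, and $L=1+\log\Delta$. Logarithms are binary. We write $\tau(q)$ for the distance from $q$ to $X$. A set is *$\delta$-separated* if its distances are all at least $\delta$.

**Definition 1** *$X$ has dimension $(A,d)$, where $d\ge1$, if every $\delta$-separated subset of diameter at most $\rho$ has at most $A(1+\rho/\delta)^d$ points. Let $r=\operatorname{diam}X$. We call $X$ even if, in addition, for each $\rho\ge rn^{-1/(2d)}$ every subset of diameter at most $\rho$ has at most $An(\rho/r)^d$ points.*

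We assume dimension $(A,d)$ throughout. Doubling dimension $d$ implies it with $A=4^d$. Grids are even. By Chernoff's bound, so with high probability is a sample from a distribution giving mass comparable to $\rho^d$ to balls of radius $\rho$ centered on its support.

**Definition 2** *Let $V$ be a $D$-dimensional subspace containing $X-X$, and let $K$ be a convex body in any translate of $V$. A noisy query is a uniform point of $K$. Suppose $K$ contains a $D$-dimensional ball of radius $\alpha$, and $R$ bounds both $\operatorname{diam}K$ and $\tau(q)$ for $q\in K$. We call $\kappa=DR/\alpha$ the noise ratio.*

Until §4 we scale so that $R=1$. Note that $\kappa\ge D$. Let $K^*$ be the $1/\kappa$-neighborhood of $K$ within its flat. It lies in a copy of $K$ dilated by $1+1/D$, so the volumes satisfy
$$|K^*|\le3|K|.\tag{2.1}$$

*Cost* means the expected number of metric evaluations. A *metric algorithm* may store anything about $X$, but learns about the query only through its distances to database elements. It must answer correctly whenever these distances extend the metric of $X$. The vp-tree and the cover tree are examples.

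The constants $C$, and those in $O(1)$, depend only on $A$, $d$ and the parameters $p,B,\varepsilon$ introduced below.

**2.2 Contenders.** A search cannot discard a cell of radius $\delta$ whose vantage point is within $\delta$ of being nearest. We therefore call $y\in X$ a *$\delta$-contender* for $q$ if $\|q-y\|\le\tau(q)+\delta$. When $\delta$ is understood, $K_y$ denotes the set of $q\in K$ for which this holds. The following lemma, proved in §3, reduces search to counting contenders.

**Lemma 1** *Let $\delta_j=2^j$. There are $\delta_j$-separated sets $Y_j\subset X$, nonempty for at most $5L$ integers $j$ and only when $\delta_j\le\operatorname{diam}X$, with $\sum_j|Y_j|\le10n$. There is also a random vp-tree, whose internal nodes are assigned integer levels, such that for every $q$:*

1. *Search returns a nearest neighbor, using one evaluation plus at most two for each node it expands.*
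2. *The vantage point of an expanded node of level $j$ is an $8\delta_j$-contender.*
3. *The expected number of expanded nodes of level $j$ is at most $CM_j(q)$, where $M_j(q)$ counts the $9\delta_j$-contenders in $Y_j$.*

All our upper bounds refer to this tree. If $9\delta_j>R$, the contenders lie within $18\delta_j$ of $q$, and so $M_j\le C$.

**2.3 Chords and Crossings.** We measure the flatness of the unit ball by its longest shallow chord.

**Definition 3** *For $\gamma>0$ let*
$$\chi(\gamma)=\sup\{\|u-v\|:\ \|u\|,\|v\|\le1,\ \|(u+v)/2\|\ge1-\gamma\}.$$
*$E$ is uniformly convex if $\chi(\gamma)\to0$ as $\gamma\to0$. It has convexity type $p$ if $\chi(\gamma)\le B\gamma^{1/p}$ for some $B$ and all $\gamma$.*

Thus $\chi$ is the inverse of the usual modulus of convexity. Nordlander [22] showed that no space has a larger modulus than Hilbert space. Hence $\chi(\gamma)\ge\sqrt\gamma$ for $\gamma\le1$, and always $p\ge2$.

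Contracting $u$ and $v$ toward a unit vector in the direction of $u+v$ gives
$$\chi(\lambda\gamma)\ge\lambda\chi(\gamma)\qquad(0<\lambda\le1).\tag{2.2}$$
So $M\chi(\gamma/M)$ is nondecreasing in $M$, and $\chi(\gamma)\ge2\min(\gamma,1)$. For $t>0$ write $\bar t=\max(t,1/t)$.

**Lemma 2** *Suppose $q+ty=q'+ty'$ with $t>0$. Suppose $M=\|q-y\|$ is positive and at least $\|q'-y'\|$, and that $\|q-y'\|\ge M-\delta$. Then*
$$(1+t)\|y-y'\|\le M\chi(\delta\bar t/M).$$

**Proof:** Put $u=q-y$, $v=q'-y'$ and $w=(u+v)/2$. Then $u-v=(1+t)(y'-y)$ and $q-y'=(tu+v)/(1+t)$. The latter point is a convex combination of $w$ and one of $u,v$, in which $w$ has weight $2/(1+\bar t)\ge1/\bar t$. Hence
$$M-\delta\le M-(M-\|w\|)/\bar t,$$
so $\|w\|\ge M-\delta\bar t$. Apply Definition 3 to $u/M$ and $v/M$. □

In particular, if $\delta\le1$, $q\in K_y$, $q'\in K_{y'}$ and $q+ty=q'+ty'$, then $M\le2$, and by symmetry
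$$(1+t)\|y-y'\|\le2\chi(\delta\bar t/2).\tag{2.3}$$
We draw two consequences.

**Lemma 3** *Let $r=\operatorname{diam}X$, $\delta>0$ and $\rho=10\kappa r\chi(\delta/r)$. Suppose each point of $Y\subset X$ has at most $m$ points of $Y$, itself included, within distance $\rho$. Then the expected number of $\delta$-contenders in $Y$ is at most $3m$.*

**Proof:** Greedy coloring splits $Y$ into $m$ classes with all distances greater than $\rho$. So we may assume $m=1$. If $\delta>1$, any two contenders are within $\min(4\delta,r)\le\rho$, and there is at most one.

Otherwise discard the points with $K_y$ empty. The rest have diameter at most $r'=\min(r,5)$. Fix one of them, $y_0$, and put $t=1/(\kappa r')$. The sets $K_y+t(y-y_0)$ lie in $K^*$.

Suppose two of them meet. If $t\ge1$, (2.3) gives $\|y-y'\|\le2\chi(\delta t)/t$. If $t<1$, it gives $\|y-y'\|\le2\chi(\delta/t)\le2\chi(\delta)/t$. By (2.2), both bounds are at most $10\kappa r'\chi(\delta/r')\le\rho$, a contradiction. The sets are therefore disjoint, and (2.1) finishes the proof. □

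**Lemma 4** *Let $\delta\le1$ and $r=\|y-y'\|\ge\delta$. The probability that $y$ and $y'$ are both $\delta$-contenders is at most $15\kappa\chi(\sqrt{\delta/r})$.*

**Proof:** We may assume $W=K_y\cap K_{y'}$ is nonempty, so $r\le4$. Put $\gamma=\sqrt{\delta/r}$. Let two points of $W$ differ by $t(y'-y)$ with $t>0$. Their distance is $\sigma=tr\le1$. By (2.3),
$$\sigma\le2\chi(\max(\delta/r,\,2\delta/\sigma)).$$
If $\sigma\ge8\gamma$, the right side is at most $2\chi(\gamma)$. Otherwise $\sigma<8\gamma\le4\chi(\gamma)$.

So the translates of $W$ in the direction $y'-y$, by multiples of $5\chi(\gamma)$, are disjoint. At least $1/(5\kappa\chi(\gamma))$ of them lie in $K^*$. Apply (2.1). □

**2.4 Basic Results.** For even data, Lemma 3 is all we need.

**Theorem 1** *For an even database and a noisy query, the cost is at most*
$$C\kappa^dn\sum_{k\ge0}\left(2^{-k}\chi(2^kn^{-1/d})\right)^d.$$
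*If $E$ has convexity type $p$, this is at most $C\kappa^dn^{1-1/p}$.*

**Proof:** Let $r=\operatorname{diam}X$ and $\delta^*=rn^{-1/d}$. For $\delta^*\le\delta_j\le r$, Lemma 3, Definition 1 and (2.2) give
$$\mathbb EM_j\le C\left(\kappa r\chi(\delta_j/r)/\delta_j\right)^d.$$
Up to constants, these are the terms of the sum.

Expanded nodes of all lower levels have distinct vantage points, each an $8\delta^*$-contender. Apply Lemma 3 to $X$. The radius there is at most $80\kappa r\chi(n^{-1/d})$, a quantity exceeding $rn^{-1/(2d)}$. Evenness therefore bounds the expected number of these nodes by $C\kappa^dn\chi(n^{-1/d})^d$.

For convexity type $p$ the sum is dominated by a geometric series. □

The function $\chi$ also bounds the cost from below. Data laid parallel to a shallow chord must be examined one point at a time.

**Theorem 2** *For every $E$ and every $n\ge8$ there is a plane in $E$ containing $n$ equally spaced collinear points and a noisy query with $D=2$ and $\kappa\le48$, with the following property. On every $q\in K$, every metric algorithm makes at least $n\chi(1/n)/12-4$ evaluations.*

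**Proof:** Put $\gamma=1/n$. Choose $u,v$ as in Definition 3 with $\ell=\|u-v\|\ge\chi(\gamma)/2$. We prove the bound $n\ell/6-4$, and so may assume $\ell\ge16\gamma$.

Let $w=(u+v)/2$, $a=(v-u)/\ell$ and $g(\sigma)=\|w+\sigma a\|$. Exchanging $u$ and $v$ if necessary, $g$ has a minimizer $\sigma^*\in[0,2]$. Put $f=w+\sigma^*a$ and $h=\|f\|\le1$. Since $g(0)-g(-\ell/2)\ge-\gamma$, convexity gives
$$h\ge1-\gamma-4\gamma/\ell\ge\tfrac12,\qquad \|f-\sigma a\|\le h+\gamma\quad(0\le\sigma\le\ell/2).$$
Take
$$X=\{(3i/n-1)a:1\le i\le n\},\qquad K=\{\lambda f+\sigma a:4\le\lambda\le5,\ |\sigma|\le\tfrac12\}.$$
For all real $\lambda,\sigma$, the norm of $\lambda f+\sigma a$ is at least $|\lambda|h$, and hence at least $|\sigma|/2$. Thus we may take $\alpha=1/4$ and, before rescaling, $R=6$.

Fix $q=\lambda f+\sigma a\in K$. Then $\tau(q)\ge\lambda h\ge2$. Every point of the segment $I=[\sigma,\sigma+\ell/2]\,a$ is within $\lambda h+\gamma$ of $q$. Call $x\in X\cap I$ *hidden* if it is at least $3/n$ from both ends of $I$. There are at least $n\ell/6-3$ hidden points. For hidden $x$ and any other $y\in X$,
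$$\|q-y\|\le\tau(q)+\gamma+\operatorname{dist}(y,I)<\tau(q)+\|x-y\|.$$

Lower the single distance from $q$ to $x$ to a value slightly below $\tau(q)$. By this strict inequality, and because $\operatorname{diam}X<3$, all triangle inequalities still hold. Now $x$ is the unique nearest neighbor. An algorithm that does not evaluate $x$ cannot see the change, and must therefore output $x$. Hence it evaluates all hidden points but at most one. For a randomized algorithm, apply this to each setting of its coins. □

**Corollary 1** *Consider metric algorithms in $E$, and cost bounds required to hold for each fixed $A,d,\kappa$.*

1. *Cost $o(n)$ is attainable on databases with $\log\Delta=o(n)$ if and only if $E$ is uniformly convex.*
2. *For $p\ge2$, cost $O(n^{1-1/p})$ is attainable on even databases if and only if $E$ has convexity type $p$.*

**Proof:** The database of Theorem 2 is even with $d=1$ and has spread $n-1$. This gives necessity in both parts. Theorem 1 gives sufficiency in the second.

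For the first, fix $T\ge1$ and a level with $9\delta_j\le1$. At most $CT^d|Y_j|$ ordered pairs in $Y_j$ are within $9T\delta_j$. Lemma 4, applied to the other pairs, gives
$$\mathbb EM_j^2\le CT^d|Y_j|+15\kappa\chi(T^{-1/2})|Y_j|^2.$$
By Lemma 1 and Cauchy–Schwarz, the cost is at most $C\sqrt{T^dnL}+Cn\sqrt{\kappa\chi(T^{-1/2})}$. Let $T$ grow slowly with $n$. □

**2.5 Arbitrary Databases.** An uneven database may have most of its points within the radius $\rho$ of Lemma 3. We then repeat the translation argument inside ever smaller clusters, with ever larger $t$. Each repetition shows that knowing a contender reveals information about the query. If the norm is smooth, distant scales reveal different information, and their contributions add.

Say that $E$ has *smoothness type* $s\in[1,2]$ if, for some $B$ and all $x,h$,
$$\|x+h\|^s+\|x-h\|^s\le2\|x\|^s+B\|h\|^s.$$
Every norm has smoothness type 1.

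For $s>1$ the convex function $\phi=\|\cdot\|^s$ is differentiable, and $\phi(x+h)\le\phi(x)+\langle\nabla\phi(x),h\rangle+B\|h\|^s$. With convexity, this yields $\langle\nabla\phi(x')-\nabla\phi(x),h\rangle\le B\|x'+h-x\|^s$. Taking $\|h\|=\|x'-x\|$ gives
$$\|\nabla\phi(x')-\nabla\phi(x)\|\le4B\|x'-x\|^{s-1}.\tag{2.4}$$

**Theorem 3** *Let $E$ have convexity type $p$ and smoothness type $s$, and put $d^*=\min\{d,1/(s-1)\}$. For any database of dimension $(A,d)$ with $n\ge(2\kappa^2)^{8pd}$, the cost of a noisy query is at most*
$$CL\,n^{1-c/(p\log pd^*)},$$
*where $c>0$ is an absolute constant.*

For smaller $n$, even a full scan is polynomial in $\kappa$.

**Proof:** Fix a level with $\delta=9\delta_j\le1$, and write $Y=Y_j$. Put
$$u_k=\frac{\log n}{2d}\Big(1+\frac1{2p}\Big)^k,\qquad r_k=\delta2^{u_k},$$
and let $N$ be the first index with $u_N\ge6p\log n$. Then $N$ is at most an absolute constant times $p\log pd$. The hypothesis on $n$ says that $2^{u_0/(4p)}\ge2\kappa^2$.

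By Lemma 4, the probability that some two contenders are more than $r_N$ apart is at most $C\kappa/n$. This event contributes at most $C\kappa\le C\sqrt n$ to $\mathbb EM_j$.

Among the remaining queries, let $\Omega$ be those with $m\le M_j<2m$, where $m$ is a power of two. Put $\omega=|\Omega|/|K|$, and assume $\omega>0$. It suffices to bound $\omega m$.

*Entropy of the contender.* Draw $q$ uniformly from $\Omega$, and $y$ uniformly from its contenders in $Y$. Let $\pi_k$ map each point to a nearest member of a fixed maximal $r_k$-separated subset of $Y$. Put $h_k=H(\pi_ky\mid\pi_{k+1}y,q)$.

Definition 1 gives $H(\pi_Ny\mid q)=O(1)$ and $H(y\mid\pi_0y)\le du_0+O(1)$. By the chain rule,
$$\log m\le H(y\mid q)\le\tfrac12\log n+\sum_{k<N}h_k+O(1).\tag{2.5}$$

*Entropy of the query.* An Auerbach basis gives coordinates on $V$ with $\|x\|_\infty\le\|x\|\le D\|x\|_\infty$. Let $Q_a$ be the dyadic cube of side $2^{-a}$ containing $q$. Define $S(a)=H(Q_a\mid y)-Da$, and let $S(\infty)$ be the differential entropy of $q$ given $y$. Then $S$ is nonincreasing. Set
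$$a_k=\lfloor u_k/(4p)\rfloor,\qquad b_k=\lceil3u_k/(s-1)\rceil,$$
with $b_k=\infty$ when $s=1$.

Cubes of side $2^{-a_0}$ have diameter at most $1/\kappa$, so $S(a_0)\le\log|K^*|$. Also
$$S(\infty)=\log|\Omega|-H(y)+H(y\mid q)\ge\log(|\Omega|m/n).$$
Therefore
$$S(a_0)-S(\infty)\le\log\frac{3n}{\omega m}.\tag{2.6}$$

*One scale.* We claim that
$$h_k\le S(a_k)-S(b_k)+O(1).\tag{2.7}$$

For a cube $Q$ of side $2^{-a_k}$ and $x\in Y$, let $U(x,Q)$ be the union of the subcubes of side $2^{-b_k}$ that meet $K_x$. When $s=1$, let it be $K_x\cap Q$. Entropy is at most the logarithm of the size of the support, so
$$S(a_k)-S(b_k)\ge\mathbb E\log\frac{|Q_{a_k}|}{|U(y,Q_{a_k})|}.\tag{2.8}$$

Fix $Q$ and a value $w$ of $\pi_{k+1}$. Group the points $x$ with $\pi_{k+1}x=w$ by the value of $\pi_kx$. From each group choose a representative maximizing $|U(x,Q)|$. We will show that, summing over representatives,
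$$\sum_x|U(x,Q)|\le C|Q|.\tag{2.9}$$
Given this, apply Gibbs' inequality with the weights $|U(x,Q)|/(C|Q|)$. It bounds $H(\pi_ky\mid\pi_{k+1}y,Q_{a_k})$, and hence $h_k$, by the right side of (2.8) plus $O(1)$. That proves (2.7).

To prove (2.9), define $t$ by $t^{p-1}=\delta/r_k^p$, and translate each $U(x,Q)$ by $t(x-w)$. The displacement is at most
$$tr_{k+1}=2^{-u_k/(p-1)+u_k/(2p)}\le2^{-u_k/(2p)}\le2^{-a_k}/D.$$
So the translates lie in a cube of volume at most $(1+2/D)^D|Q|\le8|Q|$. It remains to bound their overlap.

Suppose $z+tx=z'+tx'$ with $z\in U(x,Q)$, $z'\in U(x',Q)$ and $x\ne x'$. By symmetry assume $M=\|z-x\|\ge\|z'-x'\|$. Then $0<M\le3$.

On $K_x$, the function $\phi(\cdot-x)-\phi(\cdot-x')$ is at most $4\delta$. If $s=1$, then $z\in K_x$. If $s>1$, then $z$ is within $D2^{-b_k}\le2^{-u_{k+1}/(s-1)}$ of $K_x$, and $\|x-x'\|\le2r_{k+1}$. By (2.4), moving to $z$ changes the function by at most $8B\delta$.

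In both cases $\|z-x'\|^s\ge M^s-C\delta$, whence $\|z-x'\|\ge M-C\delta M^{1-s}$. Lemma 2 and $s\le p$ now give
$$(1+t)^p\|x-x'\|^p\le CM^{p-s}\delta\bar t\le C\delta\bar t.$$
Since $(1+t)^p/\bar t\ge t^{p-1}$, we obtain $\|x-x'\|\le Cr_k$. Distinct representatives have $r_k$-separated images under $\pi_k$. By Definition 1, at most $C$ translates share a point. This proves (2.9).

*Adding the scales.* Let $J$ be the largest number of intervals $[a_k,b_k)$, $k<N$, with a common point. Then $J\le N$. If $s>1$, each interval lies in $[u_k/(8p),\,4u_k/(s-1)]$. So in all cases $J$ is at most an absolute constant times $p\log pd^*$. Combining (2.5)–(2.7),
$$\log m\le\tfrac12\log n+J\log\frac n{\omega m}+O(1).$$
As $\omega\le1$, it follows that $\omega m\le Cn^{1-1/(2J+2)}$. Sum over the $O(\log n)$ values of $m$ and the $O(L)$ levels, and absorb the factor $\log n$ by decreasing $c$. □

## 3 Algorithms and Data Structures.

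This section uses only the metric axioms. We make two changes to the vp-tree of [1]: the splitting radius is random, and search is best-first.

**3.1 Building the tree.** The set passed to a node is its *cell*. The function `Select_vp` may use any rule that is independent of the query and of radii not yet drawn.

**Algorithm 1** *Returns the root of a vp-tree on the set S.*

```
function Build(S)
    if S = ∅ then return ∅;
    new(v);  v.z := Select_vp(S);
    v.rad := max { dist(v.z, x) : x ∈ S };
    mu := uniform random value in [v.rad/8, v.rad/4];
    v.left  := Build({x ∈ S − {v.z} : dist(v.z, x) < mu});
    v.right := Build({x ∈ S − {v.z} : dist(v.z, x) ≥ mu});
    return v;
```

An internal node has *level* $j$ if its cell has diameter in $[4\delta_j,8\delta_j)$. Its radius `rad` then lies in $[2\delta_j,8\delta_j)$.

A left child has at most half the diameter of its parent. So the nodes of level $j$ form disjoint rightward paths, which we call *runs*. The vantage points on a run are $\delta_j/4$-separated, so a run has at most $\beta=33^dA$ nodes. The tree thus has $n$ nodes and height $O(L)$. Apart from `Select_vp`, building it takes $O(nL)$ evaluations.

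**3.2 Searching the tree.**

**Algorithm 2** *Leaves a nearest neighbor of q in 'best'. A node is expanded when it is removed from the priority queue.*

```
procedure Search(root)
    tau := ∞;  Visit(root);
    while the queue is nonempty and its least key ≤ tau
        remove a node v of least key;
        Visit(v.left);  Visit(v.right);

procedure Visit(v)
    if v = ∅ then return;
    x := dist(q, v.z);
    if x < tau then  tau := x;  best := v.z;
    if v is internal then insert v with key x − v.rad;
```

The queue adds $O(\log n)$ time per evaluation.

**Proof of Lemma 1:** Fix a nearest neighbor. Until it is visited, the queue holds a node whose cell contains it, and that node's key is at most $\tau(q)$. Afterwards `tau` equals $\tau(q)$. So the answer is correct, and every expanded node has key at most $\tau(q)$. This proves parts 1 and 2.

Choose maximal $\delta_j$-separated sets $N_j\subset X$ with $N_{j+1}\subset N_j$. Let $Y_j$ consist of the points of $N_j$ having another point of $N_j$, a *partner*, within $10\delta_j$. It is nonempty only if $\delta_j$ lies between a tenth of the least distance and the diameter. This allows at most $5L$ values of $j$.

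The points of $Y_j\cap N_{j+5}$ are $32\delta_j$-separated. Their partners are therefore distinct and lie outside $N_{j+5}$. Hence $|Y_j|\le2|N_j\setminus N_{j+5}|$, and $\sum_j|Y_j|\le10n$.

Charge each node of level $j$ to a point $y\in N_j$ at distance less than $\delta_j$ from its vantage point. A member of $N_j$ nearest to the farthest point of the cell is a partner of $y$, so $y\in Y_j$. If the node is expanded, $y$ is a $9\delta_j$-contender. It remains to show that the expected number of nodes of level $j$ charged to a fixed $y$ is at most $C$.

Let $W$ be the set of database points within $\delta_j$ of $y$. Let $Z_i$ count the maximal cells of diameter less than $8\delta_i$ that meet $W$. Then $Z_i=1$ for large $i$, and the charge to $y$ is at most $\beta Z_j$.

We pass from $Z_i$ to $Z_{i-1}$ by carrying out at most one run of level $i$ in each of these cells. A split raises the count by at most one, and only if both children meet $W$. This requires `mu` to fall in an interval of length at most $2\delta_j$. Given the past, `mu` is uniform on an interval of length at least $\delta_i/4$. Therefore
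$$\mathbb EZ_{i-1}\le(1+8\beta2^{j-i})\,\mathbb EZ_i.$$
The product of these factors over $i>j$ converges, which proves part 3. □

## 4 Selected Metrics.

**4.1 The Minkowski Family.** In $\ell_p$ we can remove evenness and keep the sharp exponent. Here we use cancellation in exponential sums. It controls the number of contenders because no distance falls below the minimum.

**Lemma 5** *Let $G_y\ge0$ and $w_y\in[0,1]$ be finitely many random variables, and let $k$ be a positive integer. If*
$$\mathbb E\Big|\sum_yw_ye^{\mathrm i\lambda G_y}\Big|^2\le\Gamma(1+1/|\lambda|)^{2k}$$
*for all real $\lambda\ne0$, then $\mathbb E\big(\sum_yw_ye^{-G_y}\big)^2\le8^k\Gamma$.*

**Proof:** For $G\ge0$, closing the contour in the upper half plane gives
$$\int_{-\infty}^\infty e^{\mathrm i\lambda G}\Big(\frac\lambda{\lambda+\mathrm i}\Big)^k\frac{d\lambda}{\pi(1+\lambda^2)}=2^{-k}e^{-G}.$$
Sum with weights $w_y$, apply Cauchy–Schwarz for the probability measure $d\lambda/(\pi(1+\lambda^2))$, and take expectations. Finally use $|\lambda/(\lambda+\mathrm i)|^2(1+1/|\lambda|)^2\le2$. □

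**Theorem 4** *Let $1<p<\infty$, $\theta=1-1/\max(p,2)$ and $\varepsilon>0$. For any database of dimension $(A,d)$ in $\ell_p^D$, and a query uniform in an axis-parallel cube, the cost is at most $C\kappa^CL\,n^{\theta+\varepsilon}$.*

*Already for $D=2$, $d=1$, $\Delta<n$ and bounded $\kappa$, metric algorithms require $\Omega(n^\theta)$ evaluations. For $p=1$ and $p=\infty$ they require $\Omega(n)$.*

**Proof:** For the lower bounds apply Theorem 2 to $\ell_p^2$, and take a square inside $K$. We have $\chi(\gamma)\ge\sqrt\gamma$, and the vectors $(1-\gamma,\pm\gamma^{1/p})$ show that $\chi(\gamma)\ge2\gamma^{1/p}$. For $p=1,\infty$ we have $\chi\equiv2$.

For the upper bound, scale the cube to have side one. Then $\kappa=2DR$, and the coordinates $q_i$ are independent with density one. Fix a level with $\delta=9\delta_j\le R$. Discard the points of $Y_j$ that are never contenders. The others satisfy $|q_i-y_i|\le2\kappa$ throughout the cube. Put
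$$G_y=\frac{\|q-y\|^p-\tau(q)^p}{p\kappa^{p-1}\delta}\ge0.$$
Every contender has $G_y\le1$.

Let $h=\lceil(p+1)d/\varepsilon\rceil$, and let $\eta$ be a power of two in $(n^{-1/h}/2,\,n^{-1/h}]$. We write $\lesssim$ for an inequality up to a factor $C(\kappa\log n)^C$.

*Types.* Given $q$ and $y$, let $I=\{i:|q_i-y_i|\le\eta\}$. The probability that $|I|\ge h$, or that some $|q_i-y_i|\le1/n$, is at most $(2D\eta)^h+2D/n\lesssim1/n$. These cases contribute $\lesssim1$ to $\mathbb EM_j$.

Otherwise the *type* of $y$ consists of $I$ and the powers of two $l_i$, $i\in I$, with $l_i/2<|q_i-y_i|\le l_i$. There are $\lesssim1$ types. Fix one, let $w_y$ be its indicator, and put $v=\prod_{i\in I}l_i\le1$. Then $\mathbb E\sum_yw_y\le vn$.

*Pairs.* The expectation of $w_xw_ye^{\mathrm i\lambda(G_x-G_y)}$ is a product of integrals, one for each coordinate. The $i$-th phase is a constant multiple of $\psi(z)=|z-x_i|^p-|z-y_i|^p$. Its domain splits into a bounded number of intervals on which $\psi'$ is monotone. By homogeneity and compactness,
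$$|\psi'(z)|\ge C^{-1}|x_i-y_i|\max(|z-x_i|,|z-y_i|)^{p-2}.$$
The last factor is comparable to $l_i^{p-2}$ for $i\in I$, and is at least $\eta^p/(2\kappa)$ otherwise.

Van der Corput's lemma [23, Ch. VIII] bounds $|\int e^{\mathrm i\mu\psi}|$ by $3/(|\mu|\min|\psi'|)$ on each such interval. Combined with the trivial bound, it gives
$$\big|\mathbb E\,w_xw_ye^{\mathrm i\lambda(G_x-G_y)}\big|\le v\prod_i\min\Big(1,\frac{T_i}{|x_i-y_i|}\Big).$$
Here $T=C\kappa^p\eta^{-p}\delta(1+1/|\lambda|)$, with $T_i=Tl_i^{1-p}$ for $i\in I$ and $T_i=T$ otherwise.

*Summation.* Fix $x$ and sum the product over $y$. Products at most $1/n$ contribute at most one. For each remaining $y$, we have $|x_i-y_i|<nT_i$ for all $i$. Moreover, the set $I'$ of indices $i\notin I$ with $|x_i-y_i|>T/\eta$ has fewer than $h$ members.

Group these $y$ by $I'$ and by the integers $\lfloor(y_i-x_i)/T\rfloor$ for $i\in I\cup I'$. There are $\lesssim1$ choices of $I'$. A group has diameter at most $2DT/\eta$, and so has $\lesssim(T/(\eta\delta))^d$ members. Summing the largest value of the $i$-th factor over the $i$-th integer gives at most $C(T_i/T)\log n$. The whole sum is thus $\lesssim v^{1-p}(T/(\eta\delta))^d$, and
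$$\mathbb E\Big|\sum_yw_ye^{\mathrm i\lambda G_y}\Big|^2\lesssim n^{1+\varepsilon}v^{2-p}(1+1/|\lambda|)^d.$$

Apply Lemma 5 with $k=\lceil d/2\rceil$. Together with the bound $vn$, it shows that the expected number of contenders of this type is
$$\lesssim n^{\varepsilon/2}\min\big(vn,\sqrt{nv^{2-p}}\big).$$
For $p\le2$ the second term is at most $\sqrt n$. For $p>2$, the first term is at most $n^{1-1/p}$ when $v\le n^{-1/p}$, and the second is when $v\ge n^{-1/p}$. Sum over types and levels, and absorb the logarithms into $n^{\varepsilon/2}$. □

Yianilos's measurements with in-distribution queries suggested that the vp-tree is fairly insensitive to the choice of Minkowski metric. Off the data, that choice changes the exponent for every metric algorithm.

**4.2 Matrices and Embedded Planes.** For $1<p<\infty$, the Schatten $p$-norm has convexity type $\max(p,2)$ and smoothness type $\min(p,2)$, with constants independent of the matrix size [24]. Theorem 3 therefore gives exact search of low-dimensional sets of matrices with an exponent below one that depends only on $p$.

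For uniform data on a square patch of a plane in Euclidean space, with queries uniform in a surrounding cube, Theorem 1 gives $O(\sqrt n)$. This is the setting of the experiment recalled in §1, although that experiment used median splits and depth-first search.

## 5 Concluding Remarks.

For noisy queries off low-dimensional data, the pruning power of the triangle inequality is set by the longest shallow chord of the unit ball. The correspondence is exact for even data in every normed space, and exact in the exponent for arbitrary data of polynomial spread in $\ell_p$.

Three limitations remain. First, for arbitrary data in a general norm, Theorem 3 falls short of the saving $1/p$ in the exponent by a factor $O(\log pd^*)$. We do not know whether any loss is necessary.

Second, Theorem 2 confines the noise to a well chosen plane. A particular norm may admit a better exponent when the noise must fill more dimensions.

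Third, the lower bound concerns algorithms that rely only on the metric axioms and on distances to database elements. It does not cover methods that use coordinates or auxiliary vantage points.
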